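# Counting the Proximal Stationary Points of the Slide Loss Support Vector Machine: A Fractal Limit and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality theory of the Slide loss support vector machine ($\ell_s$-SVM) describes local minimizers as proximal stationary points for some parameter $\gamma$. It does not say how many such points exist, or how large $\gamma$ can be. We answer both questions for $m$ independent samples from a smooth distribution in fixed dimension $n\ge2$, considering points whose training loss is below a fixed nontrivial level. Every such local minimizer has $\Theta(m^{2/3})$ support vectors and excess risk $O(m^{-2/3})$. The number of strict proximal stationary points has order $m^{n/3}$, and their rescaled counting measure converges to the local time of a Gaussian field, carried by a set of dimension $n/2$. The largest admissible $\gamma$ has a sharp threshold of order $m^{-2/3}\log m$, with an explicit constant. This identifies the smallest penalty parameter for which $\ell_s$-ADMM has a useful fixed point.

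## I. Introduction

Support vector machines with bounded losses limit the influence of outliers, at the price of a nonconvex training problem. Given samples $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, Li and Zhang [1] proposed the $\ell_s$-SVM

$$\min_{w,b}\ F(w,b):=\frac12\|w\|^2+C\sum_{i=1}^m\ell_s(1-z_i),\qquad z_i:=y_i(w\cdot x_i+b),\tag{1}$$

where $\ell_s(t)=\min\{1,\max\{0,(t-\epsilon)/(v-\epsilon)\}\}$. The choice $\epsilon=0$, $v=1$ gives the ramp loss. They showed that proximal stationary points are local minimizers. Conversely, a local minimizer with no sample at the concave kink is proximal stationary for all $\gamma$ below a bound that depends on that minimizer. Their algorithm $\ell_s$-ADMM, however, fixes a penalty $\delta$ in advance, and can converge only to a point that is stationary for $\gamma=1/\delta$. It is therefore natural to ask how many stationary points a training set has for a *given* $\gamma$.

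Earlier results on proximal stationarity and local minimizers for the $0/1$ and ramp losses [2], [3], [4] are deterministic and do not address this question. The number of support vectors grows linearly for the hinge loss on noisy data [5], and slower growth was observed experimentally for the ramp loss [6]. For smooth losses, empirical critical points match nondegenerate population ones when the sample is large [7], and Kac–Rice formulas count them in high dimension [8].

The closest work on nonsmooth losses is by Wang, Díaz and Jiang [9]. For robust phase retrieval, they use local limit theorems and two moments to count a subfamily of spurious minima near a population saddle. They obtain a polynomial lower bound on the expected count, and existence with limiting probability at least $0.136$. We also use two moments, but obtain a limit law for the full count and existence with probability tending to one. We know of no earlier limit law of this kind, or sharp threshold for $\gamma$, for a nonconvex SVM.

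The scale $m^{-1/3}$ and the peeling argument below come from Kim and Pollard [10]. Problem (1) resembles Horowitz's smoothed maximum score estimator [11], with a bandwidth $1/\|w\|$ chosen by the optimization itself. The observation that stationary points of a narrow surrogate loss lie near the best halfspace appears, under Massart noise, in [12].

Our contributions concern *informative* points, defined in Section III by a bound on the training loss.

- All informative local minimizers lie within bounded distance of one deterministic point, whose weight norm is an explicit $r\asymp m^{1/3}$. Their number of support vectors has an explicit asymptotic value (Theorem 5).
- Up to an explicit constant, the number of strict $\gamma$-stationary points is $r^ne^{-\Lambda}$ times a random local time, where $\Lambda$ is proportional to $\gamma r^2$ (Theorem 10). This local time is almost surely nonzero and lives on a fractal of dimension $n/2$ (Proposition 2).
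- The last stationary point disappears at $\Lambda=n\log r+O_P(1)$ (Theorem 11). Hence $\ell_s$-ADMM needs a penalty of order at least $m^{2/3}/\log m$ to converge to an informative point.

Section II introduces the model and the limit field. Section III locates the local minimizers, Section IV counts the stationary points, and Section V derives the threshold.

## II. Theoretical analysis for the limit field

Fix $n\ge2$, $C>0$ and $0\le\epsilon<v\le1$, and put
$$a=1-v,\quad c=1-\epsilon,\quad \rho=c-a,\quad \tau=\frac{a+c}2,\quad \kappa=\frac C\rho,\quad d=n+1.$$
The letter $K$ denotes a positive constant, independent of $m$, that may change from one occurrence to the next.

The samples are i.i.d. with law $p_y(x)\,dx$, $y=\pm1$. The risk $R(w,b)=\mathbb P(y(w\cdot x+b)\le0)$ is a function of the oriented hyperplane $\Pi=\{w\cdot x+b=0\}$. This hyperplane is a critical point of $R$ exactly when
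$$\int_\Pi(x,1)\,(p_+-p_-)=0.\tag{2}$$
We assume throughout:

- **(A1)** The functions $p_\pm$ are $C^2$ with compact support, and each set $\{p_y>0\}$ is connected.
- **(A2)** For some $R_0<\min_y\int p_y$, the set $\{R\le R_0\}$ contains exactly one critical point. Its risk $R^*$ is less than $R_0$, and its Hessian is positive definite.

Problem (1) is invariant under rigid motions of the features. We may therefore write $x=(\bar x,x^\perp)\in\mathbb R^{n-1}\times\mathbb R$ and take the critical classifier to be $\operatorname{sign}x^\perp$.

For example, under (A1), suppose that $x^\perp(p_+-p_-)>0$ wherever $x^\perp\ne0$ and $p_++p_->0$, and that $\partial_\perp(p_+-p_-)\not\equiv0$ on $\{x^\perp=0\}$. Then (A2) holds for every $R_0$ strictly between $R^*$ and $\min_y\int p_y$. Indeed, the $x^\perp$ component of (2) forces any other critical hyperplane to leave all the data on one side.

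With $\xi=y(\bar x,1)\in\mathbb R^n$, define a measure $\nu$ and a signed measure $\dot\nu$ by
$$\int f\,d\nu=\sum_y\int f(\xi)\,p_y(\bar x,0)\,d\bar x,\qquad \int f\,d\dot\nu=\sum_y\int f(\xi)\,y\,\partial_\perp p_y(\bar x,0)\,d\bar x.$$
Put
$$p_0=\int d\nu,\qquad \Sigma=\int\xi\xi^\top d\nu,\qquad g=\int\xi\,d\dot\nu,\qquad H=\int\xi\xi^\top d\dot\nu.$$
Then (2) gives $\int\xi\,d\nu=0$, and $H$ is the Hessian in (A2). Since $H\ne0$ and $p_\pm\ge0$, we have $p_0>0$ and $\Sigma\succ0$.

We shall use the bound
$$\nu\{|e\cdot\xi+e_0|\le x\}\le Kx/|e|\qquad(e\ne0,\ |e_0|\le|e|/2,\ x>0).\tag{3}$$
If the first $n-1$ coordinates of $e$ have norm at least $|e|/K$, this follows by integrating in $\bar x$. Otherwise $|e\cdot\xi+e_0|\ge|e|/4$ on the support of $\nu$, and the bound is immediate.

Let $G:\mathbb R^n\to\mathbb R^n$ be the centered stationary Gaussian field with covariance
$$\mathsf K(s)=\mathbb E\,G(s)G(0)^\top=\frac{C\tau p_0}{\rho^2}\int\xi\xi^\top(\rho-|s\cdot\xi|)_+\,d\nu.$$
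It has a version that is locally Hölder of every order below $1/2$. The *limit field* is
$$Z(s)=Hs-\tau g-G(s).$$
Let $\phi_\theta$ denote the centered Gaussian density with covariance $\theta^2I$, in any dimension. The next construction is standard [13], [14].

**Proposition 1.** There is a finite random measure $L$, carried by $Z^{-1}(0)$, such that $\int f\,\phi_\theta(Z)\,ds\to L(f)$ in mean square as $\theta\to0$, for every $f\in C_c(\mathbb R^n)$. The set $Z^{-1}(0)$ is almost surely compact and nonempty, and $\mathbb EL(\mathbb R^n)=1/\det H$.

*Proof.* By (3), $\mathsf K(0)-\mathsf K(s)\succeq\min(1,|s|)I/K$. Also $\mathsf K(0)+\mathsf K(s)\succeq I/K$. The covariance determinant of $(G(s),G(0))$ is the product of the determinants of these two matrices. Hence
$$\text{the density of }(Z(s),Z(s'))\text{ is at most }K\max(1,|s-s'|^{-n/2}).\tag{4}$$
This bound is locally integrable. By dominated convergence, the integrals are Cauchy in mean square, which defines $L$. It vanishes off $Z^{-1}(0)$.

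The density of $\mathbb EL$ at $s$ is the density of $G(0)$ at $Hs-\tau g$, and its integral is $1/\det H$. Finally, the supremum of $|G|$ over a unit cube has all moments, so stationarity gives $G(s)=o(|s|)$ almost surely. Thus the zero set is bounded, and Brouwer's theorem shows that it is nonempty. ∎

A direct second moment bound gives $L\ne0$ only with positive probability. The sharp threshold needs more.

**Proposition 2.** Almost surely $L\neq0$, and its support has Hausdorff dimension $n/2$.

*Proof.* We have
$$(\rho-|x|)_+=\int_0^\infty\cos(\lambda x)\varsigma(\lambda)\,d\lambda,\qquad \varsigma(\lambda)=\frac{2(1-\cos\rho\lambda)}{\pi\lambda^2}.$$
Splitting the frequencies into $[0,1)$ and $[2^{i-1},2^i)$, $i\ge1$, represents $G$ as a sum $\sum_{i\ge0}G_i$ of independent stationary fields. Let $\mathcal F_k$ be generated by $G_0,\dots,G_k$, and let $Z_k(s)=Hs-\tau g-\sum_{i\le k}G_i(s)$.

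*Step 1: good scales.* Let $M_i(s)$ be the $C^1$ norm of $e\mapsto2^{i/2}G_i(s+2^{-i}e)$ on the unit ball. Each derivative of this rescaled field has variance bounded uniformly in $i$. Sobolev's inequality and Gaussian integrability give $\mathbb Ee^{M_i(s)}\le K$, and the same holds with balls of radius two.

Apply Markov's inequality to the latter norms, using independence, at the points of a $2^{-J}$-net of $\{|s|\le J\}$. By Borel–Cantelli, almost surely
$$\sup_{|s|\le J}\sum_{i\le J}M_i(s)\le KJ\quad\text{for all large }J.$$
At a zero $s_0$ of $Z$ we have
$$\sup_{|s-s_0|\le2^{-k}}2^{k/2}|Z_k(s)|\le K\Big(1+\sum_i2^{-|i-k|/2}M_i(s_0)\Big).$$
The average of the right side over $k\le J$ is eventually bounded by a deterministic constant. Hence the following $\mathcal F_k$-measurable event occurs infinitely often, almost surely:
$$\mathcal E_k=\{|Z_k|\le K2^{-k/2}\text{ on some ball with rational center and radius }2^{-k-1}\}.$$

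*Step 2: conditional moments.* The covariance of $\sum_{i>k}G_i$ is obtained from $\mathsf K$ by replacing $(\rho-|x|)_+$ with $\mathsf c_k(x)=\int_{2^k}^\infty\cos(\lambda x)\varsigma\,d\lambda$. For large $k$ and $|x|\le2^{-k}$,
$$\mathsf c_k(0)\asymp2^{-k},\qquad |x|/K\le\mathsf c_k(0)-\mathsf c_k(x)\le|x|.$$
The lower bound comes from the frequencies in $[1/|x|,2/|x|]$.

On $\mathcal E_k$, choose the first suitable ball in a fixed enumeration. Let $f$ be a bump function of height one on a concentric ball of radius $2^{-k}/K$. On this ball, given $\mathcal F_k$, the density of $Z(s)$ at zero is at least $2^{kn/2}/K$. As in (4), the conditional two-point density is at most $K2^{kn/2}|s-s'|^{-n/2}$. Therefore
$$\mathbb E[L(f)\mid\mathcal F_k]\ge2^{-kn/2}/K,\qquad \mathbb E[L(f)^2\mid\mathcal F_k]\le K2^{-kn}.$$
By Cauchy–Schwarz, $\mathbb P(L\ne0\mid\mathcal F_k)\ge1/K$ on $\mathcal E_k$. Lévy's zero–one law now gives $L\ne0$ almost surely.

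*Step 3: dimension.* By (4), $L$ has finite $\alpha$-energy for every $\alpha<n/2$. Frostman's criterion gives the lower bound. For the upper bound, fix $\alpha<1/2$ and a bounded region, and restrict to the event that the $\alpha$-Hölder constant of $Z$ there is at most $K$. A cube of side $\theta$ then contains a zero only if $|Z|\le K\theta^\alpha$ at its center. This has probability $O(\theta^{n\alpha})$, so the dimension is at most $n-n\alpha$. ∎

## III. Optimality conditions and support vectors

**Definition 3** ([1, Definition 4]). For $\gamma>0$, the point $(w,b)$ is *$\gamma$-stationary* if there are multipliers $\lambda_i$ such that, with $u_i=1-z_i$,
$$(w,0)+\sum_i\lambda_iy_i(x_i,1)=0,\qquad u_i\in\operatorname{Prox}_{\gamma C\ell_s}(u_i-\gamma\lambda_i).$$

We call a point *$0$-stationary* if it is $\gamma$-stationary for some $\gamma>0$. We call it *informative* if $\frac1m\sum_i\ell_s(1-z_i)\le R_0$. Some such restriction is necessary, because constant classifiers with large $|b|$ are stationary for any given $\gamma$. Let $\mathcal S_m(\gamma)$ be the set of informative $\gamma$-stationary points.

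**Lemma 4.** Every local minimizer satisfies
$$(w,0)=\kappa\sum_i\alpha_iy_i(x_i,1),\qquad \mathbf 1\{a<z_i<c\}\le\alpha_i\le\mathbf 1\{a\le z_i\le c\}.\tag{5}$$
For $0<\gamma C<2\rho^2$, a point is $\gamma$-stationary if and only if (5) holds and $|z_i-a|\ge\gamma\kappa/2$ for all $i$. The sets $\mathcal S_m(\gamma)$ decrease with $\gamma$ and consist of local minimizers.

*Proof.* Condition (5) is Fermat's rule with the Clarke sum rule. Put $\lambda_i=-\kappa\alpha_i$. By the formula in [1, Proposition 3], the proximal inclusion holds in exactly these cases:

- $\alpha_i=0$, and either $u_i\le\epsilon$ or $u_i\ge v+\gamma\kappa/2$;
- $0<\alpha_i<1$ and $u_i=\epsilon$;
- $\alpha_i=1$ and $\epsilon\le u_i\le v-\gamma\kappa/2$.

This gives the equivalence. For any $\gamma>0$, the inclusion says that $C\ell_s(t)+\lambda_i(t-u_i)+(t-u_i)^2/(2\gamma)\ge C\ell_s(u_i)$ for all $t$, which gives monotonicity. Finally, $F$ is convex near a point with no $z_i=a$, so (5) makes that point a local minimizer. ∎

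The support vectors are indexed by $T=\{i:\alpha_i>0\}$. Define
$$r=(C\tau p_0m)^{1/3},\qquad N=\frac mr=\frac{r^2}{C\tau p_0},\qquad \omega=\frac{\rho N}r\asymp\sqrt N.$$
Write $w=(\bar w,w^\perp)$ and introduce the coordinates
$$s=(\bar w,b),\quad q=\frac{w^\perp}r=1+\frac tr,\quad \zeta=(s,q),\qquad h=ryx^\perp,\quad \eta=(\xi,h).$$
Then $z_i=\zeta\cdot\eta_i$. With $\psi(z)=(c-z)_+-(a-z)_+$, we have
$$\frac F\kappa=\frac12\zeta^\top Q\zeta+\sum_i\psi(\zeta\cdot\eta_i),\qquad Q=\operatorname{diag}(\kappa^{-1}I_{n-1},\,0,\,\rho\tau p_0N).$$

The points $\eta_i$ have mean measure $\mu=Np_y(\bar x,yh/r)\,d\bar x\,dh$. Let $S_\zeta=(S^\xi_\zeta,S^h_\zeta)$ be their sum over the band $\{a<\zeta\cdot\eta<c\}$. For fixed $\xi$, this band is an interval in $h$ with length $\rho/q$ and midpoint $(\tau-s\cdot\xi)/q$. Taylor's formula and $\int\xi\,d\nu=0$ give, for $q\in[1/2,2]$,
$$\begin{aligned}\mathbb ES^\xi_\zeta&=\omega q^{-2}(\tau g-Hs)+O((1+|s|)^2),\\ \mathbb ES^h_\zeta&=\rho\tau p_0Nq^{-2}+\omega q^{-3}J(s)+O((1+|s|)^3),\end{aligned}\tag{6}$$
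where $J(s)=\int\big((\tau-s\cdot\xi)^2+\rho^2/12\big)d\dot\nu$.

**Theorem 5.** With probability tending to one, every global minimizer of (1) is informative. Uniformly over all informative local minimizers,
$$|s|+|t|=O_P(1),\qquad R(w,b)-R^*=O_P(m^{-2/3}),\qquad |T|=\frac{\rho r^2}{C\tau}+O_P(r).$$

*Proof.* The relative Vapnik–Chervonenkis inequality [15, Theorem 5.1] implies that, almost surely for large $m$, the number of samples in each set $A$ of a fixed VC class is
$$m\mathbb P(A)+O\big(\sqrt{m\mathbb P(A)\log m}+\log m\big).$$
Integrating over level sets gives the same error for the sums of $z_i$ and $y_i(x_i,1)$ over any band $A$. It also shows that the mean training loss converges to its expectation, uniformly in $(w,b)$. At $(s,t)=0$ we have $F/(Cm)\to R^*$, which proves the first assertion.

Almost surely, at most $4n$ samples have $z_i\in\{a,c\}$ whenever $w\ne0$. Taking the inner product of (5) with $(w,b)$ gives
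$$\|w\|^2=\kappa\sum_{a<z_i<c}z_i+O(1).\tag{7}$$

*Step 1: consistency.* Consider informative local minimizers along a subsequence $m\to\infty$. Eventually $w\ne0$ and $|b|\le K\|w\|$, since otherwise one entire class has loss one.

Suppose that $(w,b)$ has a finite limit. The limit has expected loss at most $R_0$, so its weight is nonzero. By (7), its band has probability zero. By connectedness, each class lies in $\{z\le a\}$ or in $\{z\ge c\}$, and the bound on $R_0$ excludes the first alternative. Then $R$ vanishes on an open set, contradicting (A2). Hence $\|w\|\to\infty$.

Pass to a subsequence along which the hyperplanes converge to $\Pi$. Then $R(\Pi)\le R_0$. Moreover $p_\Pi:=\int_\Pi(p_++p_-)>0$, since otherwise $\Pi$ would be a second critical point. With $\tilde N=m/\|w\|$, (7) becomes
$$\|w\|^2=C\tau p_\Pi\tilde N(1+o(1))+O\Big(\sqrt{\tilde N\log m}+\log m\Big).$$
This forces $\tilde N/\log m\to\infty$, and then $\|w\|^3\sim C\tau p_\Pi m$. Dividing (5) by $\tilde N$ and passing to the limit gives (2). Thus $\Pi$ is the critical hyperplane. Consequently $q\to1$ and $|s|/r\to0$, uniformly over informative local minimizers.

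*Step 2: rates.* Condition (5) gives $S^\xi_\zeta=O(1+|s|)$. For $K\le|s|\le r/K$, (6) then implies $|S^\xi_\zeta-\mathbb ES^\xi_\zeta|\ge r|s|/K$.

For a VC class with envelope $\mathsf F$, the expected supremum of the centered sums is at most $K(m\mathbb E\mathsf F^2)^{1/2}$ [16, Theorem 2.14.1]. On $|s|\le2^{k+1}$, $q\in[1/2,2]$, we may take $\mathsf F=K\mathbf 1\{|h|\le K2^k\}$, which gives the bound $Kr2^{k/2}$. A minimizer in the above range with $2^k\le|s|\le2^{k+1}$ therefore exists with probability at most $K2^{-k/2}$. Summing over $k$ gives $|s|=O_P(1)$.

For bounded $s$, the same maximal inequality and the last line of (6) turn (5) into $N(q-q^{-2})=O_P(r)$. Hence $t=O_P(1)$. The maximal inequality also gives $|T|=\rho p_0N+O_P(r)$. The hyperplane is within $O_P(1/r)$ of the critical one, so its excess risk is $O_P(r^{-2})$. ∎

## IV. Counting the proximal stationary points

Stationary points can fill segments along which only $b$ varies. We therefore count the *strict* ones, meaning those that are strict local minimizers. Let $\gamma=\gamma_m\ge0$ and put
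$$\Lambda=\frac{\gamma r^2}{\rho\tau}=\gamma\kappa p_0N.$$
In this section we assume $\Lambda\le2n\log r$.

### A. Cell decomposition

Fix a bounded window of values $(s,t)$. Constants may depend on it. With probability tending to one, every point of the window is informative.

Only samples with $|h|\le K$ affect stationarity in the window. A sample satisfies this with probability $p=O(1/r)$. The total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$ [17]. For statements about limits in distribution, we may thus replace these samples by a Poisson process $\Xi$ with mean measure $\mu$ restricted to $|h|\le K$. All expectations in this section refer to $\Xi$.

Let $S(A)$ be the sum of the points of $\Xi$ in $A$. The $n$th coordinate of $\eta$ is its label, so $S(A)$ lies in $\mathbb G=\mathbb R^{n-1}\times\mathbb Z\times\mathbb R$. We equip $\mathbb G$ with the product of Lebesgue and counting measures.

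**Lemma 6.**

(i) Let $\chi$ take values in $\{0,\pm1\}$, and suppose $\int|\chi|\eta\eta^\top d\mu\succeq xI$. Then $\sum_{\eta\in\Xi}\chi(\eta)\eta$ falls in any given ball of radius $k\ge1$ with probability at most $Kk^dx^{-d/2}$. The same holds for any other Poisson intensity on this bounded domain.

(ii) Suppose that $A_m\to A$ in measure, and that every $A_m$ contains a fixed closed box in $(\bar x,h)$, with a fixed label, on which $p_y(\bar x,0)>0$. Apart from a part of mass at most $e^{-N/K}$, the law of $S(A_m)$ has a density $f_m$ on $\mathbb G$, and
$$\sup_{\sigma\in\mathbb G}\Big|\omega^df_m(\sigma)-\varphi_A\Big(\frac{\sigma-\mathbb ES(A_m)}\omega\Big)\Big|\to0.$$
Here $\varphi_A$ is the centered Gaussian density with covariance $C\tau p_0\rho^{-2}\int_A\eta\eta^\top d\nu\,dh$.

*Proof.* Esseen's inequality [18, Lemma 7.17] bounds the probability of a unit ball by a constant times the integral of the modulus of the characteristic function over a fixed small ball. At a small frequency $e$, that modulus is
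$$\exp\Big(-\int|\chi|(1-\cos e\cdot\eta)\,d\mu\Big)\le\exp(-x|e|^2/4).$$
Integrating and covering by unit balls proves (i).

For (ii), split off an independent Poisson process of constant intensity $N/K$ on the box. Its cardinality satisfies the lattice local limit theorem. Given a positive cardinality, the other $n$ coordinates of its sum are sums of i.i.d. uniform variables, and satisfy the uniform local limit theorem for densities [19, Section XV.5]. This proves the claim for the split-off part. The remainder satisfies the central limit theorem, and convolution with it preserves uniform convergence of the rescaled densities. ∎

Cover the window by half-open grid cubes $B$ of side $1/N$ in the coordinates $\zeta$. There are $O(N^d/r)$ such *cells*, and each has volume $rN^{-d}$ in the coordinates $(s,t)$. By Lemma 4, stationarity at $\zeta$ requires that $\Xi$ avoid
$$\Gamma(\zeta)=\{\eta:|\zeta\cdot\eta-a|<\gamma\kappa/2\ \text{ or }\ \zeta\cdot\eta=a\},\qquad \mu(\Gamma(\zeta))=\Lambda+o(1).$$

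Let $\zeta_B$ be the center of $B$, and write $z=\zeta_B\cdot\eta$. Choose $K_0$ such that $|\zeta\cdot\eta-z|<K_0/N$ on the closure of $B$. Define the disjoint sets
$$\begin{aligned}
\Gamma_B&=\{|z-a|<\gamma\kappa/2-K_0/N\},\\
U_B&=\{|z-c|\le K_0/N\}\cup\{\big||z-a|-\gamma\kappa/2\big|\le K_0/N\},\\
A_B&=\{a+\gamma\kappa/2+K_0/N<z<c-K_0/N\}.
\end{aligned}$$
Then $\mu(U_B)\le K$ and $\mu(\Gamma_B)=\Lambda+O(1)$. Also $\Gamma_B\subset\Gamma(\zeta)\subset\Gamma_B\cup U_B$ for $\zeta\in B$.

For $\sigma\in\mathbb G$, let $\Phi_B(\sigma)$ be the number of points $\zeta\in B$ with $\Xi\cap\Gamma(\zeta)=\emptyset$ that are strict local minimizers of
$$\frac12\zeta^\top Q\zeta-\sigma\cdot\zeta+\sum_{\eta\in\Xi\cap U_B}\psi(\zeta\cdot\eta).\tag{8}$$
The number of strict $\gamma$-stationary points in $B$ is
$$n_B=\Phi_B(S(A_B)).$$
The point of this decomposition is that the random function $\Phi_B$ is independent of $S(A_B)$.

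With $k_B=1+\Xi(U_B)$, we have
$$\Phi_B(\sigma)\le2^{k_B}\,\mathbf 1\{\Xi(\Gamma_B)=0\}\,\mathbf 1\{|\sigma-Q\zeta_B|\le Kk_B\}.\tag{9}$$
Indeed, the concave kinks cut the space into at most $2^{k_B}$ regions on which (8) is convex. The last indicator follows from the first-order condition and $\|Q\|\le KN$. Both indicator conditions are also necessary for non-strict stationary points. All exponential moments of $k_B$ are bounded.

**Lemma 7.** Let $\Theta_B=\int_{\mathbb G}\Phi_B(\sigma)\,d\sigma$ and $\Delta_0=(c^2+\rho\tau)p_0\det\Sigma$. Uniformly in $B$,
$$\mathbb E\Theta_B=e^{-\Lambda}(\Delta_0+o(1)).$$

*Proof.* For a set $I$ of $k$ sample points, let $\mathcal A_I=\{\zeta:\zeta\cdot\eta_i=c,\ i\in I\}$. Almost surely, these $\eta_i$ are linearly independent whenever $\mathcal A_I$ meets $B$. To see this, condition on the matrix $\mathsf X$ with rows $\xi_i$. A solution with $q\ne0$ puts $(h_i)_{i\in I}$ in the span of $\mathbf 1$ and the columns of $\mathsf X$. This has probability zero unless that span is $\mathbb R^k$. In that case, since $c>0$, the matrix with rows $\eta_i$ has rank $k$.

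Consider $\zeta\in B$ with $\Xi\cap\Gamma(\zeta)=\emptyset$, and let $I$ be its set of samples with $\zeta\cdot\eta_i=c$. It minimizes (8) locally exactly when
$$\sigma+\sigma_0(\zeta)=\Psi_I(\zeta,\alpha):=Q\zeta-\sum_{i\in I}\alpha_i\eta_i\quad\text{for some }\alpha\in[0,1]^I.$$
Here $\sigma_0(\zeta)\in\mathbb G$ is the sum of the points of $\Xi\cap U_B$ in the open band. It takes finitely many values. The $n$th coordinate of the equation forces $\sum\alpha_iy_i\in\mathbb Z$.

If $k\le1$, this makes (8) constant on a segment in the $b$ direction, so $\zeta$ is not strict. If $k\ge2$, the values of $\sigma$ with some $\alpha_i\in\{0,1\}$ form a null set in $\mathbb G$. For all other values, the minimizer is strict.

Let $E_I$ be an orthonormal basis matrix for the directions of $\mathcal A_I$, and let $\mathsf g_I$ be the Gram determinant of the $\eta_i$. The affine map $\Psi_I:\mathcal A_I\times\mathbb R^I\to\mathbb R^d$ has Jacobian $\det(E_I^\top QE_I)\sqrt{\mathsf g_I}$. This is positive, because $\ker Q$ is not orthogonal to any $\eta_i$.

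For Borel $A\subset\mathcal A_I$ and $k\ge2$, the set $\Psi_I(A\times(0,1)^I)$ is a union of parallel segments whose extent in the $n$th coordinate is one. Almost every segment meets $\mathbb G$ exactly once. Projecting along the segments shows that the $\mathbb G$-measure of this set equals its Lebesgue volume. Therefore
$$\Theta_B=\sum_{|I|\ge2}\int_{\mathcal A_I\cap B}\mathbf 1\{\Xi\cap\Gamma(\zeta)=\emptyset\}\,\det(E_I^\top QE_I)\sqrt{\mathsf g_I}\;d\mathcal H^{d-|I|}(\zeta).$$

The Mecke formula [20, Theorem 4.4] replaces the expected sum over $|I|=k$ by $\frac1{k!}\int d\mu^{\otimes k}$, and the indicator by $e^{-\mu(\Gamma(\zeta))}$. Next apply the coarea formula to $h_i=(c-s\cdot\xi_i)/q$, whose gradient in $\zeta$ is $-\eta_i/q$. This produces an integral over $B$ and a further factor $q^{-k}\sqrt{\mathsf g_I}$.

The product $\det(E_I^\top QE_I)\,\mathsf g_I$ is the coefficient of $\prod_ix_i$ in the multi-affine polynomial $\det(Q+\sum_ix_i\eta_i\eta_i^\top)$. Hence, writing $[x^k]$ for the coefficient of $x^k$,
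$$\mathbb E\Theta_B=\int_Be^{-\mu(\Gamma(\zeta))}\sum_{k\ge2}[x^k]\det(Q+xM_\zeta)\,d\zeta,$$
where
$$M_\zeta=\frac Nq\sum_y\int\eta\eta^\top p_y(\bar x,yh/r)\Big|_{h=(c-s\cdot\xi)/q}d\bar x.$$

The shear $(\xi,h)\mapsto(\xi,h+s\cdot\xi)$ has determinant one. After it, $M_\zeta/N\to\operatorname{diag}(\Sigma,c^2p_0)$ and $Q/N\to\operatorname{diag}(0,\rho\tau p_0)$. The latter limit has rank one and $d\ge3$, so the omitted terms $k\le1$ are $o(N^d)$. Since $B$ has volume $N^{-d}$, the lemma follows. ∎

### B. Moment estimates

For two cells, write $N(\zeta_{B'}-\zeta_B)=(j,l)\in\mathbb Z^n\times\mathbb Z$. Put
$$D=|j|+|l|,\qquad W=\mu(\Gamma_{B'}\setminus\Gamma_B),$$
$$\mathcal U=U_B\cup U_{B'}\cup\Gamma_B\cup\Gamma_{B'},\qquad A=A_B\setminus\mathcal U,\qquad A'=A_{B'}\setminus\mathcal U.$$
Fix a small $\varkappa>0$. Call the pair *tangential* if $j\ne0$ and $|l|\le\varkappa|j|$, and *radial* otherwise.

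Let $h_z(\zeta)=(z-s\cdot\xi)/q$. With $\zeta_B=(s,q)$ and $\zeta_{B'}=(s',q')$,
$$Nq'\big(h_z(\zeta_B)-h_z(\zeta_{B'})\big)=(j-ls/q)\cdot\xi+lz/q.$$
For tangential pairs and $z\in\{a,c\}$, (3) therefore gives
$$\nu\{N|h_z(\zeta_B)-h_z(\zeta_{B'})|\le x\}\le Kx/D.\tag{10}$$
For each $\xi$, the set $\Gamma(\zeta)$ is an interval of length $\Lambda/(Np_0q)$ centered at $h_a(\zeta)$. Applying (10) with $x=D/K$ and with $x=K\Lambda$ yields, for tangential pairs,
$$W\ge\frac{\min(D,\Lambda)}K-K,\qquad \Lambda-\frac{K\Lambda^2}D-K\le W\le\Lambda+K.\tag{11}$$

Now let $B$ be the cell containing a given $(s,t)$. By (6) and the central limit theorem, the finite-dimensional distributions of $(Q\zeta_B-S(A_B))/\omega$ converge to those of
$$\widehat Z(s,t)=\big(Z(s),\ 3\tau p_0t-J(s)-G^h(s)\big).$$
Here $(G(s),G^h(s))$ is the integral of $\eta\,\mathbf 1\{a<s\cdot\xi+h<c\}$ against white noise with control measure $C\tau p_0\rho^{-2}d\nu\,dh$. For fixed $\theta>0$, define
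$$X_m(s,t)=\frac{e^\Lambda\omega^d}{\Delta_0}\,n_B,\qquad Y_m(s,t)=\phi_\theta\Big(\frac{Q\zeta_B-S(A_B)}\omega\Big).$$
A prime denotes evaluation at a second point $(s',t')$. For $s\ne s'$, let $\varphi_{\theta,\theta'}$ be the density at zero of $(\widehat Z,\widehat Z')$ after convolution with $\phi_\theta\otimes\phi_{\theta'}$. An index zero means no convolution in that component.

**Lemma 8.** For large $m$:

(i) We have $\mathbb EX_m\le K$. A given cell contains a $\gamma$-stationary point, strict or not, with probability at most $Ke^{-\Lambda}N^{-d/2}$.

(ii) For each $\beta>0$, $\mathbb EX_mX_m'$ is bounded uniformly on $|s-s'|\ge\beta$.

Moreover, for almost every pair of points,
$$\mathbb EX_mX'_m\to\varphi_{0,0},\qquad \mathbb EX_mY'_m\to\varphi_{0,\theta},\qquad \mathbb EY_mY'_m\to\varphi_{\theta,\theta}.\tag{12}$$

*Proof.* Part (i) follows from (9) and Lemma 6(i), since $\int_{A_B}\eta\eta^\top d\mu\succeq NI/K$.

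Take any sequence of pairs converging to a pair with $s\ne s'$. These pairs are eventually tangential with $D\asymp N$, so (11) gives $\mu(\Gamma_B\cup\Gamma_{B'})=2\Lambda+O(1)$. Since $(s-s')\cdot\xi\ne0$ almost everywhere, Lemma 6(ii) applies to both $A\setminus A'$ and $A'\setminus A$. Adding the independent vector $(S(A\cap A'),S(A\cap A'))$ gives a uniform local limit theorem for $(S(A),S(A'))$ on $\mathbb G^2$.

Condition on $\Xi\cap\mathcal U$. Then $n_Bn_{B'}$ is a function of $(S(A),S(A'))$ with integral $\Theta_B\Theta_{B'}$. Its support lies within $K(1+\Xi(\mathcal U))$ of $(Q\zeta_B,Q\zeta_{B'})$. This radius is $O(\log r)=o(\omega)$ in every $L^p$ norm, also after conditioning $\Gamma_B$ or $\Gamma_{B'}$ to be empty. Using (9) to bound the errors, we obtain
$$\omega^{2d}\,\mathbb En_Bn_{B'}=\varphi_{0,0}\,\mathbb E\Theta_B\Theta_{B'}+o(e^{-2\Lambda}).$$
Integrating the second variable against $\phi_\theta$ instead gives
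$$\omega^d\,\mathbb En_BY'_m=\varphi_{0,\theta}\,\mathbb E\Theta_B+o(e^{-\Lambda}).$$
By (9), $\mathbb E\Theta_B\Theta_{B'}\le Ke^{-2\Lambda}$, so compactness proves (ii). Lemma 7 proves the second limit in (12), and the central limit theorem proves the third.

For the first limit, suppose that the first $n-1$ coordinates of $s-s'$ are not all zero. The sets $U_B\cup\Gamma_B$ and $U_{B'}\cup\Gamma_{B'}$ meet only where $(s-s')\cdot\xi$ is within $O(1/r)$ of $\{0,\pm\rho\}$. Their intersection thus has $\mu$-measure $O((1+\Lambda)/r)=o(1)$. Given that it contains no sample, $\Theta_B$ and $\Theta_{B'}$ are independent. By (9), the opposite event contributes $o(e^{-\Lambda})$ to each mean and $o(e^{-2\Lambda})$ to the product moment. Hence $\mathbb E\Theta_B\Theta_{B'}=e^{-2\Lambda}(\Delta_0^2+o(1))$. ∎

It remains to control pairs of nearby cells.

**Lemma 9.** For all sufficiently small $\beta>0$ and all large $m$, the integral over pairs in the window satisfies
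$$\iint_{|s-s'|\le\beta}\mathbb EX_mX'_m\le K\big(\beta^{n/2}+e^\Lambda r^{-n}\big).$$

*Proof.* The set $\Gamma_B\cup\Gamma_{B'}$ is empty of samples with probability at most $Ke^{-\Lambda-W}$. Condition on this event and on $\Xi\cap\mathcal U$, and put $k=1+\Xi(\mathcal U)$. Given the event, $k$ has bounded exponential moments.

Let $V=S(A')-S(A)$ and $\Delta=\zeta_{B'}-\zeta_B$. By (9), $n_Bn_{B'}\le4^k$, and this product vanishes unless
$$|S(A)-Q\zeta_B|\le Kk,\qquad |V-Q\Delta|\le Kk.\tag{13}$$
For small $\beta$, the set $A\cap A'$ contains $\{|\zeta_B\cdot\eta-\tau|\le\rho/4\}$. By Lemma 6(i), the first event in (13) has probability at most $Kk^dN^{-d/2}$, even given the samples in $A\triangle A'$, which determine $V$.

*The drift of $V$.* Replacing $p_y(\bar x,yh/r)$ by $p_y(\bar x,0)$ turns the last coordinate of $\mathbb ES(A_B)$ into $(\rho\tau+o(1))p_0Nq^{-2}$, where the $o(1)$ does not depend on $B$. The error in this replacement has gradient $O(N/r)$ in $\zeta_B$. Removing $\mathcal U$ changes the means by $O(1+W)$. Since $D/r\le K\sqrt D$,
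$$(Q\Delta-\mathbb EV)_d=(3\rho\tau p_0+o(1))\,l+O(1+W+\sqrt D).$$

Tilt the law by $\exp(\vartheta(V_d-\mathbb EV_d))$, where $\vartheta=\vartheta_0\operatorname{sign}(l)/\sqrt{1+D}$ and $\vartheta_0>0$ is small. The normalizing constant is bounded, because $\mu(A\triangle A')\le K(1+D)$. The tilted process is Poisson with intensity at least $\mu/K$. The second event in (13) therefore has probability at most
$$K\exp\Big(Kk+\frac{W/2-|l|/K}{\sqrt{1+D}}\Big)\,\widetilde{\mathbb P}(|V-Q\Delta|\le Kk).\tag{14}$$

*The spread of $V$.* Suppose that the pair is tangential. By (10), outside a set of $\xi$ of measure at most $Kx_0$, the upper ends of the two bands differ by at least $x_0D/N$. The points between these ends belong to $A\triangle A'$ or to $U_B\cup U_{B'}$. They lie within $K\beta+o(1)$ of $(\xi,c-s\cdot\xi)$, whose second moment matrix under $\nu$ is uniformly positive definite. For small $x_0$ and $\beta$, it follows that
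$$\int_{A\triangle A'}\eta\eta^\top d\mu\succeq(D/K-K)I.$$
By Lemma 6(i), the tilted probability in (14) is at most $Kk^dD^{-d/2}$.

*Summation.* Average over $k$ and use (11). The quantity $N^{d/2}\mathbb En_Bn_{B'}$ is at most
$$\begin{cases}
Ke^{-\Lambda}e^{-\sqrt D/K}&\text{for radial pairs},\\
Ke^{-\Lambda}e^{-\min(D,\Lambda)/K}&\text{for tangential pairs with }D\le\Lambda^2,\\
Ke^{-2\Lambda}|j|^{-d/2}e^{-|l|/(K\sqrt{|j|})}&\text{for tangential pairs with }D>\Lambda^2.
\end{cases}$$
The first two cases sum over $(j,l)$ to at most $Ke^{-\Lambda}$. Summing the third over $l$ gives $Ke^{-2\Lambda}|j|^{-n/2}$. Summing this over $|j|\le2\beta N$ gives $Ke^{-2\Lambda}(\beta N)^{n/2}$.

There are $O(N^d/r)$ choices of $B$, and $N^{d/2}/r\asymp r^n$. The total of $\mathbb En_Bn_{B'}$ is thus at most $K(e^{-\Lambda}r^n+\beta^{n/2}e^{-2\Lambda}r^{2n})$. Finally,
$$\int_BX_m\,ds\,dt=\frac\rho{\Delta_0}\,e^\Lambda\Big(\frac\rho r\Big)^nn_B,\tag{15}$$
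which gives the claim. ∎

### C. Convergence analysis

**Theorem 10.** Suppose that $\gamma_m\ge0$ and $r^ne^{-\Lambda}\to\infty$. For every bounded continuous $f:\mathbb R^n\to\mathbb R$,
$$e^{\Lambda}\Big(\frac\rho r\Big)^n\sum_{\substack{(w,b)\in\mathcal S_m(\gamma_m)\\ \text{strict}}}f(\bar w,b)\ \xrightarrow{\ d\ }\ \frac{(c^2+\rho\tau)\det\Sigma}{3\rho\tau}\,L(f).$$
In particular, the number of informative strict proximal stationary points, divided by $m^{n/3}$, converges in distribution to an almost surely positive variable with mean
$$\frac{(c^2+\rho\tau)(C\tau p_0)^{n/3}}{3\tau\rho^{n+1}}\cdot\frac{\det\Sigma}{\det H}.$$

*Proof.* First let $f$ have compact support. Let $\hat f(s,t)=f(s)\chi(t)$, where $0\le\chi\le1$ is continuous with compact support. Choose a window containing the support of $\hat f$ in its interior. Put
$$I_m=\int\hat fX_m,\qquad I_m^\theta=\int\hat fY_m,\qquad I^\theta=\int\hat f\,\phi_\theta(\widehat Z).$$
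For fixed $\theta$, the variables $I^\theta_m$ are uniformly bounded. Their moments converge to those of $I^\theta$, by finite-dimensional convergence and Fubini's theorem. Hence $I_m^\theta\to I^\theta$ in distribution.

Lemma 8 allows dominated convergence away from $s=s'$. Near $s=s'$, Lemma 9 controls $\mathbb EX_mX'_m$, while the other two moments are bounded for fixed $\theta$. Therefore
$$\lim_m\mathbb E(I_m-I_m^\theta)^2=\iint\hat f\hat f'\,(\varphi_{0,0}-2\varphi_{0,\theta}+\varphi_{\theta,\theta}).$$
The right side tends to zero with $\theta$. Indeed, convergence is uniform on $|s-s'|\ge\beta$. On the remaining set, integrate over $t,t'\in\mathbb R$ and use (4), which bounds the contribution by $K\beta^{n/2}$. The same computation shows that $I^\theta$ has a mean square limit $I$. Thus $I_m\to I$ in distribution.

We have $\int_{\mathbb R}\phi_\theta(\widehat Z(s,t))\,dt=\phi_\theta(Z(s))/(3\tau p_0)$. Consequently $\mathbb E|I-L(f)/(3\tau p_0)|$ is at most the integral of $|f|(1-\chi)$ against the density of $\widehat Z(s,t)$ at zero. This tends to zero as $\chi\uparrow1$.

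By (15) and Lemma 8(i), $I_m$ differs by $o(1)$ in $L^1$ from $\rho\Delta_0^{-1}e^\Lambda(\rho/r)^n$ times the sum of $\hat f$ over the strict stationary points. We now return to the original sample. Theorem 5 removes the cutoff $\chi$. Together with the compactness of $Z^{-1}(0)$, it also removes the restriction on the support of $f$.

The last assertion follows by taking $\gamma_m=0$ and $f=1$, and using Propositions 1 and 2. ∎

Thus the proximal parameter thins the stationary points by the factor $e^{-\Lambda}$ without changing their limiting shape.

## V. A sharp threshold for the proximal parameter

Let $\gamma_m^{\max}=\sup\{\gamma>0:\mathcal S_m(\gamma)\ne\emptyset\}$, with $\sup\emptyset=0$. This definition includes non-strict points.

**Theorem 11.** We have
$$\gamma_m^{\max}=\frac{\rho\tau}{r^2}\big(n\log r+O_P(1)\big).$$
Equivalently, if $|T|$ is the number of support vectors of any informative local minimizer, then
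$$\frac{C\gamma_m^{\max}}{(v-\epsilon)^2}=\frac{n\log|T|+O_P(1)}{2|T|}.$$

*Proof.* Let $\beta_m\to\infty$ be any sequence with $\beta_m\le\log r$.

If $\Lambda=n\log r-\beta_m$, then $r^ne^{-\Lambda}\to\infty$. By Theorem 10 and Proposition 2, $\mathcal S_m(\gamma)$ is nonempty with probability tending to one.

If $\Lambda=n\log r+\beta_m$, sum Lemma 8(i) over the cells. A fixed window contains a $\gamma$-stationary point with probability at most $Ke^{-\beta_m}+o(1)$. By Theorem 5, $\mathcal S_m(\gamma)$ is empty with probability tending to one.

Since $\beta_m$ was arbitrary and the sets $\mathcal S_m(\gamma)$ are monotone, the first formula follows. The second follows from the value of $|T|$ in Theorem 5. ∎

The leading term of the second formula involves no unknown feature of the distribution.

**Corollary 12.** Let $\delta_m^*=r^2/(n\rho\tau\log r)$, and run the $\ell_s$-ADMM of [1] with penalty $\delta_m$. With probability tending to one:

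(i) If $\limsup\delta_m/\delta_m^*<1$, no run converges to an informative point, whatever its initialization and dual step size.

(ii) If $\liminf\delta_m/\delta_m^*>1$, the algorithm has an informative fixed point.

*Proof.* By [1, Theorem 8], the limit of a convergent run is $(1/\delta_m)$-stationary. Thus (i) follows from Theorem 11.

In case (ii), Theorem 11 supplies a point of $\mathcal S_m(1/\delta_m)$. By the three cases in the proof of Lemma 4, the working set at this point is $\{i:\lambda_i\ne0\}$, and the $u$-update returns $u$. The first equation of Definition 3 and the identity $u_i=1-z_i$ then show that the updates of $w$, $b$ and $\lambda$ leave them unchanged. ∎

**Remark 13.** Every fixed $\gamma>0$ is eventually above the threshold. In particular, the regime $\gamma C\ge2(v-\epsilon)^2$ of [1, Theorem 7], in which all support vectors lie on two hyperplanes, contains no informative point with probability tending to one.

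For the ramp loss, [3, Theorem 1] states that a global minimizer is proximal stationary with $0<\gamma<1/\lambda_H$. There $\lambda_H$ is at most the squared norm of the pseudoinverse of the matrix with rows $y_i(x_i,1)$, so $\lambda_H=O_P(1/m)$ in our model. By Theorems 5 and 11, that statement cannot hold for every $\gamma$ in the stated range.

## VI. Conclusion

With $C$ fixed, the $\ell_s$-SVM selects a margin of order $m^{-1/3}$. Its informative local minimizers are all accurate and sparse, while its strict proximal stationary points have number of order $m^{n/3}$ and a fractal limit. The proximal parameter thins these points exponentially, and they vanish at an explicit threshold, which determines the smallest penalty for which $\ell_s$-ADMM has an informative fixed point.

These results are asymptotic in fixed dimension and concern exact stationarity. They do not assert that the algorithm converges for larger penalties, or that iterates stopped early with a smaller penalty classify poorly.
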